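# A short proof of the convergence rate of a censored functional local linear estimator, under a design condition and a kernel tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Rouane, Ayad, Laksaci and Rahmani (2023), which gives an almost complete convergence rate for a local linear estimator of the conditional density from censored, stationary ergodic, functional data. Under its hypotheses we prove an error bound with two explicit extra quantities: the least eigenvalue of a 2×2 design matrix and a tail term for the response kernel. The announced rate follows in full when the design is nondegenerate and the tail term is negligible, as it is for compactly supported kernels. Two counterexamples show that neither condition can be dropped, so the theorem is false as printed. The proof is self-contained, and its only probabilistic tool is an elementary exponential inequality.

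*AMS Subject Classification:* 62G07, 62G20, 62N01.

*Key words and phrases:* Functional covariate, dependent data, Kaplan–Meier weights, local linear fitting, conditional density, conditional mode.

## 1. Introduction and Motivations

Consider a strictly stationary process $(X_i,Y_i)_{i\ge1}$, with $X_i$ in a semi-metric space $(\mathcal F,d)$ and $Y_i$ a real lifetime. Write $f^x$ for the conditional density of $Y_i$ given $X_i=x$. The lifetimes are censored by i.i.d. variables $C_i$ with continuous distribution function $G=1-\bar G$. One therefore observes only $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$.

Our purpose is to give a short proof of the rate announced in Theorem 1 of Rouane et al. [14] for the local linear estimator of $f^x$. That statement cannot be proved literally, because it has counterexamples. We prove an inequality that needs only its hypotheses, with the conventions listed in Section 3.1. We then deduce its exact conclusion under a design condition (D) and a kernel tail condition (T), neither of which can be removed. The asymptotic normality results of [14] are not considered.

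The functional local linear smoother used here is due to Barrientos-Marin et al. [2], and Demongeot et al. [6] applied it to conditional densities. Matsuoka and Torrent [12] recently treated mixing data and pointed out that some arguments for independent samples fail under dependence. For ergodic data, Laïb and Louani [11] developed the martingale approach to kernel estimators, and Ayad et al. [1] considered local linear ones. Censored responses were studied by Chaouch and Khardani [4] for kernel quantiles, and by Benkhaled and Madani [3] for the local linear density estimator.

The argument in [14] passes through a pseudo-estimator and a decomposition of a ratio of double sums. It invokes several lemmas of [1], an inequality of [11] and a law of the iterated logarithm for the Kaplan–Meier estimator. Two steps are problematic. The local linear weights depend on the whole sample, so the summands treated as martingale differences are not adapted. Also, the quoted law of the iterated logarithm is an almost sure statement about independent data.

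We replace all of this by two steps. The normal equations reduce the error to two single sums. Then, conditionally on the uncensored data, the Kaplan–Meier weights in these sums can be replaced by 1. What remains is an ordinary adapted kernel sum. No limit theorem, not even the ergodic theorem, is needed.

Several ingredients are classical. The eigenvalue argument is standard for local polynomials (Tsybakov [16, §1.6]), and a reduction to single sums already appears in [2]. Lemma 1 is a simple form of Freedman's inequality [9]. Identity (7) is a form of the familiar relation between Kaplan–Meier masses and inverse censoring weights (Efron [7], Satten and Datta [15]). Freezing the lifetimes leads to the fixed or variable censorship model of Meier [13] and Földes [8]. Error bounds governed by the number still at risk appear in Csörgő [5]. The closest results to our Lemma 2 that we know are Goldberg's inequalities [10] for i.i.d. data; our lemma allows arbitrary lifetimes.

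Section 2 defines the estimator and puts it in matrix form. Section 3 gives the hypotheses, the theorem, its application to the mode and a discussion of (D) and (T). The lemmas and propositions are proved in the Appendix.

## 2. Local Linear Estimator Construction

Fix $x\in\mathcal F$, kernels $K,J$, bandwidths $h_K,h_J$, and real functions $\rho,\delta$ on $\mathcal F^2$ with $|\delta|=d$. Put
$$K_i=K\Big(\frac{\delta(x,X_i)}{h_K}\Big),\qquad \rho_i=\rho(X_i,x),\qquad \Gamma_j=\sum_{i=1}^n\rho_i^2K_i-\rho_j\sum_{i=1}^n\rho_iK_i .$$
Let $T_{(j)}$ be the ordered observations and $\delta_{(j)}$ their indicators. The Kaplan–Meier weights are
$$w_i=\frac{\delta_i}{\bar G_n(T_i-)},\qquad \bar G_n(t-)=\prod_{j:\,T_{(j)}<t}\Big(1-\frac{1-\delta_{(j)}}{n-j+1}\Big).$$
They agree with those of [14] except at the largest observation, where the formula of [14] divides by zero. With $0/0=0$, the estimator is
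$$\widehat f^x(y)=\frac{\sum_j\Gamma_jK_j\,w_jJ_j(y)}{h_J\sum_j\Gamma_jK_j},\qquad J_j(y)=J\Big(\frac{y-Y_j}{h_J}\Big).$$
Writing $Y_j$ for $T_j$ changes nothing, since $w_j=0$ unless they are equal.

Let $B(x,r)$ be the closed ball, $\phi_x(r)=\mathbb P(X_1\in B(x,r))$ and $N=n\phi_x(h_K)$. Set $u_i=\rho_i/h_K$, $z_i=(1,u_i)^\top$ and
$$S=\frac1N\sum_iK_iz_iz_i^\top,\qquad U(y)=\frac1{Nh_J}\sum_iK_iz_i\big(w_iJ_i(y)-h_Jf^x(y)\big).$$
Then $\Gamma_j=Nh_K^2(S_{22}-S_{12}u_j)$ and $\sum_j\Gamma_jK_j=N^2h_K^2\det S$. Hence, when $S$ is invertible, $\widehat f^x(y)-f^x(y)$ is the first coordinate of $S^{-1}U(y)$. If $\lambda_n\ge0$ denotes the least eigenvalue of $S$, we have in all cases
$$\lambda_n\,|\widehat f^x(y)-f^x(y)|\le\|U(y)\|.\tag{1}$$

## 3. Asymptotic Theory

### 3.1. Pointwise almost complete convergence

Fix a compact set $\mathcal C\subset(-\infty,\tau]$, where $\tau<\tau_G=\sup\{t:G(t)<1\}$, and fix $\eta>0$ with $\tau+\eta<\tau_G$. Let $\mathfrak F_i=\sigma((X_j,Y_j):j\le i)$ and $\mathcal G_i=\mathfrak F_i\vee\sigma(X_{i+1})$. The letters $c,c'$ denote positive constants that may change, and $n$ is always large.

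Recall that $Z_n=O_{a.co.}(\alpha_n)$ means $\sum_n\mathbb P(|Z_n|>\kappa\alpha_n)<\infty$ for some $\kappa$. We write $Z_n\prec\alpha_n$ for a stronger property: for every $q>0$ there is $\kappa$ such that
$$\mathbb P(|Z_n|>\kappa\alpha_n)\le\kappa n^{-q},$$
uniformly in any auxiliary parameter. By the union bound, polynomially many such estimates hold simultaneously.

We use the following parts of the hypotheses of [14], with the same numbering.

**(H.1)** For each $r>0$ we have $\phi_x(r)>0$, and there are deterministic bounds $\phi_{i,x}(r)\ge\mathbb P(X_i\in B(x,r)\mid\mathfrak F_{i-1})$ with $\sum_{i\le n}\phi_{i,x}(r)/(n\phi_x(r))\to1$. The sequence $(C_i)$ is independent of the process $(X_i,Y_i)$.

**(H.2)** There are $b_1,b_2>0$ such that, for $x'$ near $x$, $y\in\mathcal C$ and $y'\in\mathbb R$,
$$|f^x(y)-f^{x'}(y')|\le c\big(d(x,x')^{b_1}+|y-y'|^{b_2}\big).$$

**(H.3)** $c\,d(x,x')\le|\rho(x',x)|\le c'd(x,x')$ for all $x'$.

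**(H.4)** $K$ is nonnegative, bounded and zero outside $[-1,1]$. $J$ is a bounded Lipschitz probability density with $\int|v|^{b_2}J(v)\,dv<\infty$. For $y\in\mathcal C$, $\mathbb E(J_i(y)\mid\mathcal G_{i-1})=\mathbb E(J_i(y)\mid X_i)$.

**(H.5)** With $\varphi_x(h_K)=\sum_{i\le n}\phi_{i,x}(h_K)$,
$$r_n:=h_K^{b_1}+h_J^{b_2}+\sqrt{\frac{\varphi_x(h_K)\log n}{n^2h_J\phi_x^2(h_K)}}\longrightarrow0 .$$

To state the two further conditions, put
$$\bar S=\frac1N\sum_i\mathbb E(K_iz_iz_i^\top\mid\mathfrak F_{i-1}),\qquad\theta_n=\sup_{v\le-\eta/h_J}J(v),\qquad t_n=\frac{\theta_n}{h_J\phi_x(h_K)} .$$

**(D)** $\sum_n\mathbb P(\lambda_{\min}(\bar S)<c_0)<\infty$ for some $c_0>0$.

**(T)** $t_n=O(r_n)$.

**Remarks on the hypotheses.** We have made explicit some conventions used in the proofs of [14]: $J$ integrates to one, $h_J\to0$, $y'$ is unrestricted in (H.2), (H.3) applies to $\rho_i$, and $K_i=0$ when $X_i\notin B(x,h_K)$.

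Taking expectations in (H.1) gives $\varphi_x(h_K)\ge N$. Hence
$$n^{-1}\le\sqrt{\log n/(Nh_J)}\le r_n,\qquad Nh_J\ge\log n.\tag{2}$$

Hypothesis (H.1) also forces
$$\mathbb P(X_i\in B(x,r)\mid\mathfrak F_{i-1})=\phi_x(r)\quad\text{a.s.}\tag{3}$$
Indeed, let $p_i$ be the essential supremum of the left side. By stationarity, $p_i$ is also the essential supremum of $\mathbb P(X_{i+1}\in B(x,r)\mid (X_j,Y_j)_{2\le j\le i})$, so $p_i\le p_{i+1}$ by the tower property. Since $p_i\le\phi_{i,x}(r)$, the Cesàro limit in (H.1) gives $p_i\le\phi_x(r)$ for all $i$. A variable bounded above by its mean is constant, which proves (3).

For Theorem 1 we need only the consequence
$$\sum_{i\le n}\pi_i\le2N,\qquad\text{where }\pi_i=\mathbb P(X_i\in B(x,h_K)\mid\mathfrak F_{i-1}).\tag{4}$$
This is immediate if the limit in (H.1) is instead read along $r=h_K$, so the theorem covers both readings.

**Theorem 1.** *Assume* (H.1)–(H.5).

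*(a) We have*
$$\lambda_n\sup_{y\in\mathcal C}|\widehat f^x(y)-f^x(y)|=O_{a.co.}(r_n+t_n).$$

*(b) If* (D) *and* (T) *also hold, then*
$$\sup_{y\in\mathcal C}|\widehat f^x(y)-f^x(y)|=O\big(h_K^{b_1}\big)+O\big(h_J^{b_2}\big)+O\Bigg(\sqrt{\frac{\varphi_x(h_K)\log n}{n^2h_J\phi_x^2(h_K)}}\Bigg),\quad a.co.$$

***Proof of Theorem 1.*** We use three lemmas, proved in Sections 4.1–4.3.

**Lemma 1.** *Let $(\xi_i)$ be a finite sequence adapted to a filtration $(\mathcal H_i)$, and let $m\ge\log n$ be deterministic. If $|\xi_i|\le c$ and $\sum_i\mathbb E(\xi_i^2\mid\mathcal H_{i-1})\le c^2m$, then*
$$\sum_i\big(\xi_i-\mathbb E(\xi_i\mid\mathcal H_{i-1})\big)\prec\sqrt{m\log n}.$$

**Lemma 2.** *Let the lifetimes $Y_1,\dots,Y_n$ be arbitrary fixed numbers. Let $a_i\in[-1,1]$ and $\theta\ge0$ be fixed, with $|a_i|\le\theta$ whenever $Y_i>\tau+\eta$. Put $m=\log n+\sum_i|a_i|$. Then $\sum_iw_i\le n$ a.s., and*
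$$\sum_ia_i(w_i-1)\prec\sqrt{m\log n}+n\theta,$$
*with constants depending only on $q$ and $\bar G(\tau+\eta)$.*

**Lemma 3.** *Under* (H.1)–(H.5),
$$\sup_{y\in\mathcal C}\|U(y)\|\prec r_n+t_n\qquad\text{and}\qquad\|S-\bar S\|\prec\sqrt{\log n/N}.$$

Part (a) follows from (1) and the first bound of Lemma 3. Since $\log n/N\to0$, the second bound and (D) give $\sum_n\mathbb P(\lambda_n<c_0/2)<\infty$. Together with (a) and (T), this proves (b). □

#### 3.1.1. Application to conditional mode

Let $\widehat\Theta(x)$ maximize $\widehat f^x$ on $\mathcal C$. We recover the rate of Theorem 2 of [14].

**Theorem 2.** *Assume* (H.1)–(H.5), (D) *and* (T). *Suppose that $f^x$ has a unique maximizer $\Theta(x)$ on $\mathcal C$ and is $C^2$ near it, with zero first derivative and negative second derivative at $\Theta(x)$. Then $|\widehat\Theta(x)-\Theta(x)|=O_{a.co.}(r_n^{1/2})$.*

***Proof of Theorem 2.*** Taylor's formula near $\Theta(x)$, and continuity and compactness away from it, give $f^x(\Theta(x))-f^x(y)\ge c(y-\Theta(x))^2$ on $\mathcal C$. At $y=\widehat\Theta(x)$ the left side is at most $2\sup_{\mathcal C}|\widehat f^x-f^x|$. Now apply Theorem 1(b). □

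### 3.2. The conditions (D) and (T)

Both conditions hold in standard settings.

**Proposition 1.** *Assume* (H.1)–(H.5).

*(a) For independent pairs $(X_i,Y_i)$,* (D) *is equivalent to $\mathbb E(\Gamma_1K_1)\ge c\,nh_K^2\phi_x^2(h_K)$ for some $c>0$ and all large $n$.*

*(b) Suppose that $K_i\ge c$ whenever $d(x,X_i)\le ah_K$, for some $a\in(0,1]$. Suppose also that, for some $\gamma>0$ and all $s\in(0,1]$, $\phi_x(sh)/\phi_x(h)\to s^\gamma$ as $h\to0$. Then* (D) *holds, with no further restriction on the dependence.*

*(c)* (T) *holds if $J$ has compact support, or if $J$ is Gaussian and $h_J^2\log n\to0$.*

The argument of [14] also relies on a lower bound for $\mathbb E(\Gamma_1K_1)$, the quantity by which it normalizes. We do not claim that (D) and (T) are necessary in every model, but neither can be deleted.

**Proposition 2.** *There are two stationary ergodic models that satisfy all the hypotheses of Theorem 1 of* [14] *and violate its conclusion. The first satisfies* (T). *The second is i.i.d. and satisfies* (D).

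## 4. Appendix

**4.1. Proof of Lemma 1.** Rescale so that $c=1$. Call the centred sum $Z$, and let $s=\pm\sqrt{\log n/m}\in[-1,1]$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E(e^{s\xi_i}\mid\mathcal H_{i-1})\le\exp\big(s\,\mathbb E(\xi_i\mid\mathcal H_{i-1})+s^2\,\mathbb E(\xi_i^2\mid\mathcal H_{i-1})\big).$$
Successive conditioning gives $\mathbb E\exp\big(sZ-s^2\sum_i\mathbb E(\xi_i^2\mid\mathcal H_{i-1})\big)\le1$, so $\mathbb Ee^{sZ}\le e^{s^2m}=n$. By Markov's inequality, $\mathbb P(|Z|>(q+1)\sqrt{m\log n})\le2n^{-q}$. □

**4.2. Proof of Lemma 2.** Relabel so that $Y_1\ge\dots\ge Y_n$; ties are allowed. Almost surely the $C_i$ are distinct and differ from every $Y_j$. With $0/0=0$, define
$$A_k=\#\{i\le k:C_i\ge Y_k\},\qquad M_k=n\prod_{j>k}\Big(1-\frac{\delta_j}{A_j}\Big).\tag{5}$$

*An exact formula.* Across a run of censored observations, the Kaplan–Meier product telescopes to the ratio of the final to the initial number at risk. Before $Y_n$, censoring reduces that number from $n$ to $A_n$. Between $Y_{j+1}$ and $Y_j$, it reduces it from $A_{j+1}-\delta_{j+1}$ to $A_j$; these two numbers are equal if $Y_{j+1}=Y_j$. Hence, if $A_k>0$,
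$$\bar G_n(Y_k-)=\frac{A_n}{n}\prod_{j=k}^{n-1}\frac{A_j}{A_{j+1}-\delta_{j+1}}=\frac{A_k}{M_k}.\tag{6}$$
If $A_k=0$, then $\delta_k=0$. In both cases,
$$w_k=\frac{\delta_kM_k}{A_k}=M_k-M_{k-1},\qquad\text{so}\qquad\sum_{j\le k}w_j\le M_k\le n.\tag{7}$$
In particular, the indices with $Y_k>\tau+\eta$ contribute at most $2n\theta$ to $|\sum_ka_k(w_k-1)|$. We may therefore assume that $Y_n\le\tau+\eta$.

*Concentration.* Put $g=\bar G(\tau+\eta)>0$ and $\varepsilon_k=\sqrt{\log n/k}$. For $Y_k\le\tau+\eta$, the variables $v_k=\delta_k/\bar G(Y_k)$ are independent, have mean 1 and are at most $1/g$. Also, $A_k$ is binomial with parameters $k$ and $\bar G(Y_k)$.

Fix $q$. By Lemma 1 there is $\kappa\ge1$ such that, outside an event of probability $O(n^{-q})$,
$$\Big|\frac{A_k}{k\bar G(Y_k)}-1\Big|\le\kappa\varepsilon_k,\qquad\Big|\sum_{j>k}\frac{v_j-1}{j}\Big|\le\kappa\varepsilon_k,\qquad\Big|\sum_{j\ge k}a_j(v_j-1)\Big|\le\kappa\sqrt{m\log n}\tag{8}$$
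for all $k\ge\log n$ with $Y_k\le\tau+\eta$. For the middle bound, take $\xi_j=kv_j/j$ and use $\sum_{j>k}k^2/j^2\le k$.

Assume (8), and let $k_0$ be the least $k\ge4\kappa^2\log n$ with $Y_k\le\tau+\eta$. For $j\ge k_0$ we have $A_j\ge gj/2\ge2$ and $\delta_j/A_j=v_j/j+O(\varepsilon_j/j)$. Compare (5) with the identity $k=n\prod_{j>k}(1-1/j)$. Since $\log(1-t)=-t+O(t^2)$ on $[0,1/2]$ and $\sum_{j>k}\varepsilon_j/j\le2\varepsilon_k$, we get for $k\ge k_0$
$$\log\frac{M_k}{k}=\sum_{j>k}\Big(\frac{1-v_j}{j}+O\Big(\frac{\varepsilon_j}{j}\Big)\Big)=O(\varepsilon_k).$$
By (7) and (8), it follows that $w_k=v_k+O(\varepsilon_k)$ for $k\ge k_0$.

*Summation.* We have
$$\sum_k|a_k|\varepsilon_k\le\sqrt{\log n}\,\Big(\sum_{k\le m}k^{-1/2}+m^{-1/2}\sum_k|a_k|\Big)\le3\sqrt{m\log n}.$$
With the last bound in (8), this shows that the indices $k\ge k_0$ contribute $O(\sqrt{m\log n})$.

There remain the indices $k<k_0$ with $Y_k\le\tau+\eta$. If there are any, then $k_0\le4\kappa^2\log n+1$. By (7) they contribute at most $M_{k_0}+k_0=O(\log n)$, which is $O(\sqrt{m\log n})$. □

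**4.3. Proof of Lemma 3.** By (H.3) and (H.4), $|K_iu_i^l|\le c\,\mathbb 1_{B(x,h_K)}(X_i)$ for $l=0,1,2$. In view of (4), Lemma 1 with $m=N$ gives the bound on each entry of $S-\bar S$.

Now fix $y\in\mathcal C$ and $l\in\{0,1\}$. The corresponding coordinate of $Nh_JU(y)$ is
$$\sum_i\xi_i+\sum_ia_i(w_i-1),\qquad\xi_i=K_iu_i^l\big(J_i(y)-h_Jf^x(y)\big),\quad a_i=K_iu_i^lJ_i(y).$$
On $\{X_i\in B(x,h_K)\}$, hypotheses (H.2) and (H.4) give
$$\mathbb E(J_i(y)\mid\mathcal G_{i-1})=h_J\int J(v)f^{X_i}(y-h_Jv)\,dv=h_J\big(f^x(y)+O(h_K^{b_1}+h_J^{b_2})\big).$$
By (H.2), $f^x$ is bounded on $\mathcal C$. So $\xi_i$ and $a_i$ are bounded, and
$$|\mathbb E(\xi_i\mid\mathfrak F_{i-1})|\le c\,h_Jr_n\pi_i,\qquad\mathbb E(\xi_i^2+a_i^2+|a_i|\mid\mathfrak F_{i-1})\le c\,h_J\pi_i .$$
Lemma 1 with $m=Nh_J$, together with (2) and (4), yields
$$\sum_i\xi_i\prec Nh_Jr_n,\qquad\sum_i|a_i|\prec Nh_J.$$
Moreover, $|a_i|\le c\,\theta_n$ when $Y_i>\tau+\eta$. Conditioning on $(X_i,Y_i)_{i\le n}$ leaves the law of the $C_i$ unchanged, so Lemma 2 applies to the numbers $a_i/c$. Its constants do not depend on the conditioning, and therefore
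$$\sum_ia_i(w_i-1)\prec\sqrt{Nh_J\log n}+n\theta_n\le Nh_J(r_n+t_n).$$
Thus $\|U(y)\|\prec r_n+t_n$, with constants independent of $y$.

Finally, let $\beta=\min(1,b_2)$. We have $\sum_iw_i\le n$ and, by (2), $1/h_J\le N\le n$. The Lipschitz property of $J$ and (H.2) then give
$$\|U(y)-U(y')\|\le c\,n^2|y-y'|^\beta\qquad(y,y'\in\mathcal C).$$
Take a net in $\mathcal C$ of mesh $n^{-3/\beta}$ with $O(n^{3/\beta})$ points. The bound on $U$ holds simultaneously on the net, and passing to $\mathcal C$ costs $O(1/n)=O(r_n)$. □

This completes the proof of Theorem 1.

**4.4. Proof of Proposition 1.** For positive semidefinite 2×2 matrices of bounded trace, the least eigenvalue is bounded away from zero exactly when the determinant is.

(a) Here $\bar S$ is deterministic with bounded trace. Expanding $\Gamma_1$ gives $\mathbb E(\Gamma_1K_1)=(n-1)h_K^2\phi_x^2(h_K)\det\bar S$.

(b) Define the measure $\mu(\cdot)=\mathbb E(K_i\mathbb 1_{\{u_i\in\cdot\}}\mid\mathfrak F_{i-1})/\phi_x(h_K)$. Its mass and support are bounded, by (3) and (H.3). Its moment matrix $Q_i=\int(1,u)^\top(1,u)\,d\mu$ has determinant $\frac12\iint(u-u')^2\,d\mu\,d\mu$.

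By (H.3), for a small fixed $b>0$, the values of $|u_i|$ on the events $\{d(x,X_i)\le bh_K\}$ and $\{ah_K/2<d(x,X_i)\le ah_K\}$ are separated by a fixed gap. On both events $K_i\ge c$. By (3) and the assumption on $\phi_x$, each has conditional probability at least $c\,\phi_x(h_K)$. Hence $\det Q_i\ge c$ and $\lambda_{\min}(Q_i)\ge c'$. The same bound holds for the average $\bar S=n^{-1}\sum_iQ_i$.

(c) By (2), $t_n\le n\theta_n$ and $r_n\ge1/n$. In both cases $\theta_n=O(n^{-2})$. □

**4.5. Proof of Proposition 2.** In both models take $\mathcal F=\mathbb R$, $x=0$, $\rho(s,t)=\delta(s,t)=s-t$, $K=\frac12\mathbb 1_{[-1,1]}$, $J$ standard Gaussian and $\mathcal C=[1/4,1/2]$. Let the $Y_i$ be i.i.d. uniform on $[0,1]$ and independent of the covariates, so that $f^x=1$ on $\mathcal C$. Let $\bar G(t)=(1-t)^3$ on $[0,1]$.

In each model $X_i$ will be symmetric and $|X_i|$ independent of $\mathfrak F_{i-1}$. With the bandwidths below, (H.1)–(H.5) hold with $\phi_{i,x}=\phi_x$. The remaining requirements of [14] also hold:

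- $\tau=1/2$ lies below the upper endpoints of both laws, and $G$ has a bounded density;
- $J$ is positive and square integrable, and $nh_J^2\to\infty$;
- $\int_{B(x,h_K)}\rho(u,x)\,dP(u)=0$, by symmetry.

*First model.* Put $\nu_0=1$ and $\nu_k=2^{3^k}$ for $k\ge1$. Let the $R_i$ be i.i.d. in $\{3^{-k}:k\ge0\}$ with $\mathbb P(R_i\le3^{-k})=1/\nu_k$.

Independently, cut the integers into blocks by a stationary renewal process with $\mathbb P(\text{length}\ge l)=l^{-2}$, and give each block an independent fair sign. The resulting sign process $(\zeta_i)$ is a function of a stationary irreducible Markov chain, namely the remaining block length together with the sign. It is therefore ergodic, and
$$\mathbb P(\zeta_1=\dots=\zeta_n)\ge c\sum_{l\ge n}l^{-2}\ge c/n.$$
Set $X_i=\zeta_iR_i$. The process $(X_i,Y_i)$ is ergodic, because adjoining an independent i.i.d. sequence preserves ergodicity.

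Take $h_J=n^{-1/4}$, and $h_K=2\cdot3^{-k}$ for $\nu_k^2\le n<\nu_{k+1}^2$. Then $N\ge\sqrt n$, so $r_n\to0$, and (T) holds by Proposition 1(c).

For $k\ge1$ and $\nu_k^2\le n\le2\nu_k^2$, we have $\mathbb P(\min_{i\le n}R_i<3^{-k})\le2/\nu_k\le1/4$. So, with probability at least $c/n$, all the covariates in $B(0,h_K)$ coincide. On that event every $\Gamma_jK_j$ vanishes, $\widehat f^x=0$, and the error is 1. Each such range of $n$ adds at least a fixed constant to the sum of these probabilities, so the sum diverges.

In this model $\mathbb ES\to\operatorname{diag}(1/2,1/8)$. Hence (D) cannot be replaced by its unconditional version either.

*Second model.* Let the $X_i$ be i.i.d. uniform on $[-1,1]$, with $h_K=n^{-1/2}$ and $h_J=(\log n)^{-1/2}$. Then $N=\sqrt n$, $r_n\to0$ and $\bar S=\operatorname{diag}(1/2,1/6)$, so (D) holds. By Lemma 3, outside an event of probability $O(n^{-2})$,
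$$\frac{\Gamma_jK_j}{\sum_i\Gamma_iK_i}=\frac{K_j(S_{22}-S_{12}u_j)}{N\det S}\ge\frac1{2\sqrt n}\qquad\text{whenever }|X_j|\le h_K.$$

The uncensored and censored sub-densities of $T_i$ are $(1-t)^3$ and $3(1-t)^3$. Hence $\delta_i$ is independent of $T_i$, and the $\delta_{(j)}$ are i.i.d. Bernoulli$(1/4)$. By Chebyshev's inequality,
$$-\log\bar G_n(T_{(n-1)}-)=\sum_{j\le n-2}\frac{1-\delta_{(j)}}{n-j+1}+O(1)=\tfrac34\log n+O_{\mathbb P}(1).$$
The second largest observation therefore has weight at least $n^{2/3}$ with probability tending to $1/4$. Independently, its covariate lies in $B(0,h_K)$ with probability $n^{-1/2}$.

Since $|Y_j-1/2|\le1/2$, we have $J_j(1/2)\ge c\,n^{-1/8}$ for every $j$. Thus, with probability at least $c\,n^{-1/2}$, all terms of the estimator are nonnegative and
$$\widehat f^x(1/2)\ge c\,n^{2/3-1/2-1/8}=c\,n^{1/24}.$$
These probabilities are not summable, so almost complete convergence fails. □
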